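\documentclass[10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\dt}{\Delta t}
\newcommand{\stmt}[1]{\par\vspace{2mm}\noindent\textbf{#1:} }
\newcommand{\prf}{\par\vspace{2mm}\noindent\underline{Proof:} }
\newcommand{\fin}{\hfill$\square$\par\vspace{2mm}}

\begin{document}

\title{Sharp limits on string stability for arbitrary controllers with local relative feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the smallest achievable gain from input disturbances to spacing errors grows in a sampled chain of $N+1$ double integrators. The controllers use relative measurements and communication over a fixed range. They may be nonlinear, time-varying and different on every vehicle. This removes the homogeneity assumption from the impossibility theorem of Farnam and Sarlette, and replaces its lower bounds by exact growth orders for all its definitions of string stability. In the BIBO case we also find the constant: with $M$ neighbors and sampling step $\dt$, the optimal gain is $(\pi^2N/(6M^2)+O(\log N))\,\dt^2$. The matching controllers are linear; they use exact measurements, unsaturated inputs, and memory and messages whose size grows with $N$. The lower growth orders extend to uniformly Lipschitz continuous-time controllers, and we give BIBO bounds for fully actuated linear subsystems on any connected graph.
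\end{abstract}

\section{Introduction}\label{sec:intro}

A chain of vehicles is string stable if bounded disturbances produce spacing errors whose bound does not depend on the number of vehicles. The basic version of the problem has double-integrator vehicles, a constant target spacing, and controllers that only measure relative states of nearby vehicles. Several lines of work delimit what is possible there.
\begin{itemize}
\item For identical LTI controllers, disturbance amplification is classical in both unidirectional and bidirectional chains \cite{Seiler,BH}. Middleton and Braslavsky \cite{MB} give sufficient conditions for string instability that cover heterogeneous LTI controllers with limited communication range. Linear communication channels are treated in \cite{FS2}.
\item Heterogeneity can help. Mistuning improves the stability margin \cite{BMH}. Pates \cite{Pates} shows that suitably different predecessor-following controllers keep the $H_\infty$ gain from the leader's position to the last position arbitrarily close to one, for every length.
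\item For stochastic disturbances, limitations of linear, spatially invariant relative feedback are established in \cite{BJMP,TMSB}.
\item The closest work is that of Farnam and Sarlette \cite{FS}. They allow nonlinear, time-varying and communicating discrete-time controllers, provided that all vehicles away from the ends run the same one. For four definitions of string stability they prove lower bounds on the gain, which diverge except for one choice of norm.
\end{itemize}

The proof in \cite{FS} rests on central vehicles reacting identically to identical measurements. It therefore leaves heterogeneous controllers open, and \cite{Pates} makes this a serious gap. It also does not tell whether its growth rates are the true ones, or whether string stability is achievable for the remaining norm. Continuous time is left as a conjecture, and the counterexample does not apply to first-order subsystems.

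This note addresses these questions. Its main result (Theorem 7) is the following.
\begin{itemize}
\item[] In the sampled model of \cite{FS}, with the homogeneity requirement dropped, we find the exact order in $N$ of the optimal gain for every norm considered there. For bidirectional chains, the rates of \cite{FS} hold for all controllers and are attained. For unidirectional chains, the true rates are strictly larger for two of the four definitions. In the case left undecided in \cite{FS}, string stability is achievable if and only if the chain is bidirectional. The optimal BIBO gain is
\[
\Big(\frac{\pi^2}{6}\,\frac{N}{M^2}+O(\log N)\Big)\,\dt^2 ,
\]
however the $M$ neighbors are divided between front and back. The upper bounds use the ideal sensing and actuation of the model, with no limit on the size of memory or messages.
\end{itemize}
Two complements follow. Proposition 8 proves the same lower growth orders in continuous time, for controllers with a Lipschitz constant independent of $N$. Theorem 9 treats the BIBO gain for fully actuated linear subsystems on any connected graph. It shows that even single integrators fail, at a logarithmic rate.

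Some of the tools have known origins. The use of finite propagation speed comes from \cite{FS}. Comparing runs that a node cannot tell apart is standard in distributed computing, notably for lower bounds on the skew between neighboring clocks \cite{FL,LLW}. Designing the closed-loop response first and realizing it afterwards follows \cite{BV,WMD}; see \cite{JB} for relative feedback. Averaging over partitions of random size is familiar from \cite{CKR}. The sharp constant comes from two constructions given here, a staircase disturbance and a matching distribution of partitions.

Section \ref{sec:setting} specifies the model and the gains. Section \ref{sec:main} constructs the disturbances and controllers, then derives the main theorem and its complements. Section \ref{sec:conclusion} discusses what remains open.

\section{Problem definition}\label{sec:setting}

\subsection{Model setting}

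We use the exactly sampled double integrators of \cite{FS}. For $k=0,\dots,N$,
\begin{align*}
v_k(t+\dt)&=v_k(t)+u_{k,1}(t)+d_{k,1}(t),\\
x_k(t+\dt)&=x_k(t)+v_k(t)\dt+u_{k,2}(t)+d_{k,2}(t).
\end{align*}
As in \cite{FS}, the inputs $u_{k,1}$ and $u_{k,2}$ can be chosen independently, by shaping the acceleration within a sampling interval. Form the column vectors $z_k=(x_k,\dt\, v_k)$, $u_k=(u_{k,2},\dt\, u_{k,1})$ and $d_k=(d_{k,2},\dt\, d_{k,1})$, and index time by $n=t/\dt$. Then
\begin{equation}\label{eq:model}
z_k(n+1)=Az_k(n)+u_k(n)+d_k(n),
\end{equation}
with $A=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. The chain starts from $z_k(0)=0$, and all signals vanish for $n<0$. The spacing errors are $e_k=x_{k-1}-x_k$, for $k=1,\dots,N$.

Each vehicle has access to $m_1\geq0$ predecessors and $m_2\geq0$ followers, with $M=m_1+m_2\geq1$. The chain is \emph{bidirectional} if $m_1,m_2\geq1$ and \emph{unidirectional} otherwise. By reversing the numbering if needed, we assume $m_2\leq m_1$. For integers $\tau\geq0$ define
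\begin{align*}
W_k(\tau)&=\{0,\dots,N\}\cap[k-m_1\tau,\;k+m_2\tau],\\
L_\tau&=M\tau+1 .
\end{align*}
Thus $L_\tau$ is the size of a window that is not cut off by an end of the chain. The windows satisfy
\begin{equation}\label{eq:windows}
W_k(\tau+1)=\textstyle\bigcup_{j\in W_k(1)}W_j(\tau).
\end{equation}
A \emph{controller} is any family of maps $f_{k,n}$, acting as
\begin{multline}\label{eq:controller}
\big(u_k(n),\,\xi_k(n+1)\big)\\
=f_{k,n}\Big(\big(z_j(n)-z_k(n),\;\xi_j(n)\big)_{j\in W_k(1)}\Big).
\end{multline}
The variable $\xi_k$ holds the memory and the outgoing messages of vehicle $k$. It takes values in an arbitrary set and has a prescribed initial value. The maps and the initial values may depend on $k$ and $N$, and no regularity is required.

\stmt{Remark 1} The controllers of \cite{FS} are a special case, with messages advancing one hop per step as in the analysis of that paper. Read literally, its controller formula also involves vehicle $k-m_1-1$; that reading is covered by increasing our $m_1$ by one. \fin

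\subsection{Control objective}

Let $p,q,r\in[1,\infty]$. For a scalar signal write $\|y\|_p=(\sum_n|y(n)|^p\dt)^{1/p}$, with the supremum for $p=\infty$. Let $\|d\|_{p,q}$ be the $\ell_q$ norm of the $2(N+1)$ numbers $\|d_{k,s}/\dt^s\|_p$. Let $\|e\|_{p,r}$ be the $\ell_r$ norm of the $N$ numbers $\|e_k\|_p$.

\stmt{Definition} \emph{The optimal gain is
\[
\Gamma_N(p,q,r)=\inf\;\sup_{\|d\|_{p,q}\leq\alpha}\;\frac{\|e\|_{p,r}}{\alpha},
\]
where the infimum is over all controllers \eqref{eq:controller} and all $\alpha>0$. The optimal BIBO gain is $\Gamma_N^\infty=\Gamma_N(\infty,\infty,\infty)$.}
\vspace{2mm}

String stability asks for constants $C_1,C_2>0$, independent of $N$, such that $\|d\|_{p,q}<C_1$ implies $\|e\|_{p,r}<C_2$. The class \eqref{eq:controller} is invariant under a change of length unit, so string stability is achievable if and only if $\sup_N\Gamma_N(p,q,r)<\infty$. Definitions 1--4 of \cite{FS} are the four cases listed in Table \ref{tab}. We will show that the growth exponent of $\Gamma_N$ is
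\begin{equation}\label{eq:theta}
\theta=\begin{cases}
1+\frac1r-\frac1q&\text{for a bidirectional chain,}\\[1mm]
1+\frac1r&\text{for a unidirectional chain.}
\end{cases}
\end{equation}

\begin{table}
\caption{Exponent of $N$ in the gain}\label{tab}
\centering
\begin{tabular}{c|c|c|c|c}
Def. & $(p,q,r)$ & lower bound in \cite{FS} & \multicolumn{2}{c}{exact (Theorem 7)}\\
of \cite{FS} & & (homogeneous) & bidir. & unidir.\\ \hline
1 & $(p,q,\infty)$ & $1-1/q$ & $1-1/q$ & $1$\\
2 & $(p,q,q)$ & $1$ & $1$ & $1+1/q$\\
3 & $(p,\infty,\infty)$ & $1$ & $1$ & $1$\\
4 & $(\infty,\infty,\infty)$ & $1$ & $1$ & $1$
\end{tabular}
\end{table}

The entries of $d_k$ are $\dt^2$ times the quantities $d_{k,s}/\dt^s$. Hence $\Gamma_N$ is proportional to $\dt^2$, and \emph{we set $\dt=1$ in all lemmas and proofs.} We write $h_\tau$ for the sum of the absolute values in the first row of $A^\tau$. For the double integrator, $h_\tau=\tau+1$.

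\section{Main result}\label{sec:main}

We say that the disturbance $d(n-1-\tau)$ has \emph{age} $\tau$ at time $n$. The position of vehicle $k$ can only be corrected for the differences of this disturbance inside $W_k(\tau)$. We first turn this restriction into lower bounds. We then show that it is the only restriction, which leads to matching controllers.

\subsection{Two disturbances that no controller can counter}

\stmt{Lemma 1} \emph{Fix a controller, a vehicle $k$ and a time $n$. Let two disturbances $d,d'$ satisfy
\[
d'_j(n-1-\tau)-d_j(n-1-\tau)=c_\tau
\]
for all $0\leq\tau<n$ and $j\in W_k(\tau)$, with $c_\tau$ independent of $j$. Then $z'_k(n)-z_k(n)=\sum_{\tau=0}^{n-1}A^\tau c_\tau$.}

\prf Let $g(0)=0$ and $g(s+1)=Ag(s)+c_{n-1-s}$. We claim that, for $0\leq s\leq n$ and $j\in W_k(n-s)$,
\[
z'_j(s)=z_j(s)+g(s),\qquad \xi'_j(s)=\xi_j(s).
\]
This holds for $s=0$. Assume it for some $s<n$ and take $j\in W_k(n-s-1)$. Since $W_j(1)\subseteq W_k(n-s)$, the map $f_{j,s}$ receives the same arguments in both runs. It thus returns the same $u_j(s)$ and $\xi_j(s+1)$, and \eqref{eq:model} gives the claim for $s+1$. The case $s=n$ is the lemma. \fin

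The first disturbance is a step in space. It pushes the front of the chain for a time too short for either end to notice.

\stmt{Lemma 2} \emph{For $N\geq M$, we have $\Gamma_N(p,q,r)\geq N^\theta/(12M^2)$.}

\prf Fix a controller and $\alpha>0$. Put $T=\lfloor N/M\rfloor$ and $B=\{0,\dots,m_2(T-1)\}$. Let $d_j(n)=(\beta,\beta)$ for $j\in B$ and $0\leq n<T$, and let $d$ vanish otherwise. Choose $\beta>0$ such that
\[
\|d\|_{p,q}=\beta\,T^{1/p}(2|B|)^{1/q}=\alpha .
\]
For $\tau<T$ we have $W_0(\tau)\subseteq B$. We also have $W_N(\tau)\cap B=\emptyset$, because $M(T-1)<N$.

Let $e^\pm$ be the errors under $\pm d$. By Lemma 1, for $1\leq n\leq T$ the two runs give the same $x_N(n)$, while their values of $x_0(n)$ differ by $2\beta\sum_{\tau<n}(\tau+1)$. As $\sum_ke_k=x_0-x_N$, we get
\[
\textstyle\sum_k\big(e_k^+(n)-e_k^-(n)\big)=\beta\, n(n+1).
\]
The mean of $n(n+1)$ over $n=1,\dots,T$ is $(T+1)(T+2)/3\geq N^2/(3M^2)$. The triangle and H\"older inequalities now give
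\[
\beta\,T^{1/p}\frac{N^2}{3M^2}\leq N^{1-1/r}\big(\|e^+\|_{p,r}+\|e^-\|_{p,r}\big).
\]
One of the two runs therefore has
\[
\frac{\|e\|_{p,r}}{\alpha}\geq\frac{N^{1+1/r}}{6M^2(2|B|)^{1/q}} .
\]
Finally $|B|\leq N$, and $|B|=1$ in a unidirectional chain. \fin

For the sharp BIBO constant we use a staircase for each age. Its total height can far exceed the allowed amplitude. However, its steps are so far apart that no pair of consecutive vehicles can find this out.

\stmt{Lemma 3} \emph{For $N\geq1$,}
\begin{equation}\label{eq:stair}
\Gamma_N^\infty\geq\frac2N\sum_{\tau\geq0}h_\tau\Big\lfloor\frac{N}{L_\tau}\Big\rfloor .
\end{equation}

\prf Suppose that a controller guarantees $\|e\|_{\infty,\infty}\leq\gamma\alpha$ whenever $\|d\|_{\infty,\infty}\leq\alpha$. We examine time $n=N$; all nonzero terms of \eqref{eq:stair} have $\tau<N$. Let $\sigma_\tau$ be a vector with entries $\pm1$ such that $A^\tau\sigma_\tau$ has first entry $h_\tau$. For $0\leq\tau<N$ define
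\begin{align*}
s_\tau(j)&=\min\Big\{\Big\lfloor\frac{j+m_1\tau}{L_\tau}\Big\rfloor,\;\Big\lfloor\frac{N}{L_\tau}\Big\rfloor\Big\},\\
\hat d_j(N-1-\tau)&=2\alpha\,s_\tau(j)\,\sigma_\tau ,
\end{align*}
and let $\hat d$ vanish at all other times.

Fix $k\in\{1,\dots,N\}$ and put $a_\tau=\lfloor(k-1)/L_\tau\rfloor$. Every $j\in W_{k-1}(\tau)\cup W_k(\tau)$ satisfies
\[
k-1\leq j+m_1\tau\leq k-1+L_\tau ,
\]
so that $s_\tau(j)\in\{a_\tau,a_\tau+1\}$. For these $j$ set
\[
d^{(k)}_j(N-1-\tau)=\hat d_j(N-1-\tau)-\alpha(2a_\tau+1)\sigma_\tau ,
\]
and let $d^{(k)}$ vanish elsewhere. Its nonzero entries are $\pm\alpha$, so the guarantee applies to $d^{(k)}$. By Lemma 1, passing from $d^{(k)}$ to $\hat d$ shifts $x_{k-1}(N)$ and $x_k(N)$ by the same amount. Hence $|e_k(N)|\leq\gamma\alpha$ under $\hat d$.

This holds for every $k$, and the same argument applies to $-\hat d$. In both runs, therefore, $|x_0(N)-x_N(N)|\leq N\gamma\alpha$.

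On the other hand, $s_\tau=0$ on $W_0(\tau)$ and $s_\tau=\lfloor N/L_\tau\rfloor$ on $W_N(\tau)$. By Lemma 1, the runs under $\pm\hat d$ give the same $x_0(N)$, while their values of $x_N(N)$ differ by $4\alpha\sum_\tau h_\tau\lfloor N/L_\tau\rfloor$. This difference is at most $2N\gamma\alpha$, which proves \eqref{eq:stair}. \fin

\subsection{Controllers that match these disturbances}

Call a \emph{reference rule} a family of functions $\varphi_{k,\tau}:\mathbb{R}^{N+1}\to\mathbb{R}$ such that $\varphi_{k,\tau}(w)$ depends only on the entries $w_j$ with $j\in W_k(\tau)$, and
\[
\varphi_{k,\tau}(0)=0,\qquad\varphi_{k,\tau}(w+c\mathbf{1})=\varphi_{k,\tau}(w)+c
\]
for all $c\in\mathbb{R}$. Weighted averages over the windows are examples. Necessarily $\varphi_{k,0}(w)=w_k$. Let $w^\tau_j(n)$ be the first entry of $A^\tau d_j(n-1-\tau)$. It is the displacement that the disturbance of age $\tau$ would cause without control.

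\stmt{Lemma 4} \emph{For every reference rule there is a controller \eqref{eq:controller} such that, for all disturbances,
\begin{equation}\label{eq:response}
x_k(n)=\textstyle\sum_{\tau\geq0}\varphi_{k,\tau}\big(w^\tau(n)\big).
\end{equation}
If the rule is linear, the controller is LTI. If all $\varphi_{k,\tau}$ with $\tau\geq\tau_0$ equal one and the same linear function, the controller is finite-dimensional.}

\prf For $\tau\geq1$, consider the table
\[
\delta_k^\tau(n)=\big(d_j(n-\tau)-d_k(n-\tau)\big)_{j\in W_k(\tau)} .
\]
Each vehicle writes its current measurements, input and tables into $\xi_k(n+1)$. We check by induction on $n$ that vehicle $k$ can compute $\delta_k^\tau(n)$ at time $n$. At $n=0$ all tables are zero. For $\tau=1$, by \eqref{eq:model}, entry $j$ equals
\[
(z_j-z_k)(n)-A(z_j-z_k)(n-1)-(u_j-u_k)(n-1).
\]
For $\tau\geq2$, by \eqref{eq:windows}, each $i\in W_k(\tau)$ lies in $W_j(\tau-1)$ for some $j\in W_k(1)$. Entry $i$ is then the sum of entry $i$ of $\delta_j^{\tau-1}(n-1)$ and entry $j$ of $\delta_k^{\tau-1}(n-1)$.

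Apply $\varphi_{k,\tau}$ to families of vectors componentwise. Set $b_k(0)=0$ and
\begin{align*}
b_k(n+1)&=\textstyle\sum_{\tau\geq1}\varphi_{k,\tau}\big(A^\tau\delta_k^\tau(n)\big),\\
u_k(n)&=b_k(n+1)-Ab_k(n).
\end{align*}
Then $z_k-b_k$ obeys \eqref{eq:model} with zero input, so
\[
z_k(n)=b_k(n)+\textstyle\sum_{\tau\geq0}A^\tau d_k(n-1-\tau).
\]
By the shift property of the rule, the first component of this identity is \eqref{eq:response}.

For a linear rule all the operations above are linear and time-invariant. Finally, $u_k(n)$ is the sum over $\tau\geq1$ of
\[
\varphi_{k,\tau}\big(A^\tau\delta_k^\tau(n)\big)-A\,\varphi_{k,\tau-1}\big(A^{\tau-1}\delta_k^\tau(n)\big).
\]
Under the last hypothesis these terms vanish for $\tau>\tau_0$, so only $\tau_0$ tables are needed. \fin

All rules below satisfy that last hypothesis. The ages $\tau\geq\tau_0$ then do not contribute to $e_k$. Consequently the errors return to zero in finitely many steps once the disturbance stops. Also, for each $N$, bounded disturbances produce bounded inputs.

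\stmt{Lemma 5} \emph{There is a finite-dimensional LTI controller such that $\|e\|_{p,r}\leq4N^\theta\|d\|_{p,q}$ for all $p,q,r$ and all $d$.}

\prf Put $D_j=\max_s\|d_{j,s}\|_p$. Then $\|w_j^\tau\|_p\leq(\tau+1)D_j$, and the $\ell_q$ norm of $(D_j)$ is at most $\|d\|_{p,q}$.

\emph{Unidirectional chain.} Let $\rho(i)=\max(i,0)$. Take
\[
\varphi_{k,\tau}(w)=\frac1{\tau+1}\sum_{i=k-\tau}^{k}w_{\rho(i)}\qquad(\tau<N),
\]
and $\varphi_{k,\tau}(w)=w_0$ for $\tau\geq N$. For $\tau<N$,
\[
\varphi_{k-1,\tau}(w)-\varphi_{k,\tau}(w)=\frac{w_{\rho(k-1-\tau)}-w_k}{\tau+1}.
\]
By \eqref{eq:response}, $\|e_k\|_p\leq2N\max_jD_j$. Hence $\|e\|_{p,r}\leq2N^{1+1/r}\|d\|_{p,q}$.

\emph{Bidirectional chain.} Let $\rho:\mathbb{Z}\to\{0,\dots,N\}$ be the folding map: it has period $2N+2$, and $\rho(i)=\rho(-1-i)=i$ for $0\leq i\leq N$. It satisfies $|\rho(i)-k|\leq|i-k|$ for each vehicle $k$. We may therefore take
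\[
\varphi_{k,\tau}(w)=\frac1{2\tau+1}\sum_{i=k-\tau}^{k+\tau}w_{\rho(i)}\qquad(\tau\leq N),
\]
and the mean of all entries of $w$ for $\tau>N$. As before, only the two extreme terms survive in the difference between vehicles $k-1$ and $k$. Thus
\[
\|e_k\|_p\leq\sum_{\tau=0}^N\big(D_{\rho(k-1-\tau)}+D_{\rho(k+\tau)}\big)=2\sum_{j=0}^ND_j ,
\]
since the arguments of $\rho$ run through exactly one period. H\"older's inequality gives $\|e\|_{p,r}\leq2N^{1/r}(N+1)^{1-1/q}\|d\|_{p,q}$. \fin

Lemma 3 suggests how to reach the exact BIBO constant. For each age, we should divide the chain into as few blocks as possible, and let each block follow one of its members. Errors then arise only at the cuts between blocks. These cuts must be spread evenly over the chain when all ages are added up. The next proof achieves this because blocks laid out from the front load the gap $k$ at most in proportion to $k-\frac12$, and blocks laid out from the back at most in proportion to $N-k+\frac12$.

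\stmt{Lemma 6} \emph{There is a finite-dimensional LTI controller such that, for all $d$,}
\[
\|e\|_{\infty,\infty}\leq\Big(\frac{\pi^2N}{6M^2}+2+3\ln N\Big)\|d\|_{\infty,\infty}.
\]

\prf Consider a block $\{a,\dots,b\}$ with $b-a\leq M\tau$. Its member $\min(b,a+m_2\tau)$ lies in $[b-m_1\tau,\,a+m_2\tau]$, hence in $W_k(\tau)$ for every $k$ of the block. Call it the representative of the block at age $\tau$.

Let $\tau_0=\lceil N/M\rceil$. At age $\tau_0$ the whole chain has a representative $j_0$, and we take $\varphi_{k,\tau}(w)=w_{j_0}$ for all $\tau\geq\tau_0$.

Now let $1\leq\tau<\tau_0$, so that $L_\tau\leq N$. For real $\lambda\in(0,M\tau]$, partition the chain into the blocks on which $\lfloor k/\lambda\rfloor$ is constant. Let $F^\lambda_{k,\tau}(w)$ be the entry of $w$ at the representative of the block containing $k$. Define $R^\lambda_{k,\tau}$ in the same way from the blocks on which $\lfloor(N-k)/\lambda\rfloor$ is constant. Define also the sliding average
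\[
S_{k,\tau}(w)=\frac1{L_\tau}\sum_{i=k-m_1\tau}^{k+m_2\tau}w_{[i]},
\]
where $[i]$ is the element of $\{0,\dots,N\}$ nearest to $i$. Our rule is
\begin{multline}\label{eq:rule}
\varphi_{k,\tau}=\frac{3}{2(\tau+1)}\,S_{k,\tau}\\
+\frac1{M^2(\tau+1)}\int_{M(\tau-1)}^{M\tau}\frac{F^\lambda_{k,\tau}+R^\lambda_{k,\tau}}2\;\lambda\,d\lambda .
\end{multline}
The integral of $\lambda$ over this interval is $M^2(\tau-\frac12)$. So \eqref{eq:rule} is a weighted average of entries in $W_k(\tau)$, and Lemma 4 applies.

Let $\chi_k(\lambda)=1$ if some positive integer multiple of $\lambda$ lies in $(k-1,k]$, and $\chi_k(\lambda)=0$ otherwise. The first partition separates vehicles $k-1$ and $k$ exactly when $\chi_k(\lambda)=1$. The second does so exactly when $\chi_{N+1-k}(\lambda)=1$. Moreover,
\begin{equation}\label{eq:load}
\int_0^\infty\!\chi_k(\lambda)\,\lambda\,d\lambda\leq\sum_{j\geq1}\int_{(k-1)/j}^{k/j}\!\lambda\,d\lambda=\frac{\pi^2}6\Big(k-\frac12\Big).
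\end{equation}

Let $\|d\|_{\infty,\infty}\leq1$, so that $|w_j^\tau(n)|\leq\tau+1$. Age $0$ contributes at most $2$ to $|e_k(n)|$. Two consecutive sliding averages differ by at most $2(\tau+1)/L_\tau$. An age $1\leq\tau<\tau_0$ therefore contributes at most
\[
\frac3{L_\tau}+\frac1{M^2}\int_{M(\tau-1)}^{M\tau}\big(\chi_k(\lambda)+\chi_{N+1-k}(\lambda)\big)\,\lambda\,d\lambda .
\]
The $L_\tau$ are distinct integers in $[2,N]$, so the first terms add up to at most $3\ln N$. The integration intervals do not overlap. By \eqref{eq:load}, the second terms add up to at most
\[
\frac{\pi^2}{6M^2}\Big[\Big(k-\frac12\Big)+\Big(N-k+\frac12\Big)\Big]=\frac{\pi^2N}{6M^2}.
\]
Linearity gives the bound for all $d$. \fin

\subsection{Consequences for string stability}

\stmt{Theorem 7} \emph{Consider the chain \eqref{eq:model} with arbitrary, possibly heterogeneous controllers \eqref{eq:controller}.}

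\emph{(a) For all $p,q,r\in[1,\infty]$ and $N\geq M$, with $\theta$ as in \eqref{eq:theta},}
\[
\frac{N^\theta}{12M^2}\;\leq\;\frac{\Gamma_N(p,q,r)}{\dt^2}\;\leq\;4N^\theta .
\]

\emph{(b) For all $N\geq1$,}
\[
-\frac{2+\ln N}{M^2}\;\leq\;\frac{\Gamma_N^\infty}{\dt^2}-\frac{\pi^2N}{6M^2}\;\leq\;2+3\ln N .
\]

\emph{(c) For fixed $m_1,m_2,\dt$, string stability is achievable if and only if the chain is bidirectional, $q=1$ and $r=\infty$.}

\emph{The upper bounds are met by LTI controllers of finite, $N$-dependent dimension.}

\prf Part (a) is Lemmas 2 and 5. Part (c) follows, because $\theta=0$ in the stated case and $\theta>0$ otherwise. The upper bound in (b) is Lemma 6.

For the lower bound in (b), let $K_j$ be the number of $\tau\geq0$ with $L_\tau\leq N/j$, for $1\leq j\leq N$. Since $\lfloor N/L_\tau\rfloor$ counts the integers $j\geq1$ with $L_\tau\leq N/j$,
\[
2\sum_{\tau\geq0}(\tau+1)\Big\lfloor\frac N{L_\tau}\Big\rfloor=\sum_{j=1}^NK_j(K_j+1).
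\]
By definition $MK_j+1>N/j$. Hence $K_j\geq(N/j-1)/M$ and $K_j+1\geq N/(jM)$. Lemma 3 then gives
\[
M^2\,\Gamma_N^\infty\geq\sum_{j=1}^N\Big(\frac N{j^2}-\frac1j\Big)\geq\frac{\pi^2N}6-2-\ln N ,
\]
using $\sum_{j>N}j^{-2}\leq1/N$ and $\sum_{j\leq N}1/j\leq1+\ln N$. \fin

Table \ref{tab} compares part (a) with Theorem 2 of \cite{FS}. In the usual case $p=q=r=2$, the optimal gain has order $N$ for bidirectional chains and $N^{3/2}$ for unidirectional ones. The difference arises because, in a unidirectional chain, it suffices to disturb the leader alone.

In the BIBO case, the ramp disturbance of \cite{FS} yields asymptotically $N\dt^2/(2M^2)$ for homogeneous controllers, when followed for as long as its analysis is valid. Part (b) raises this by a factor $\pi^2/3$ for all controllers, and no further increase is possible. It also shows that nonlinear or time-varying control can improve on LTI control by at most $O(\log N)\,\dt^2$.

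\stmt{Remark 2} The orders in (a) are also attained by homogeneous controllers. In Lemma 5, let vehicle $k$ index its tables by the offset $i$, storing $d_{\rho(k+i)}-d_k$. The relay recursion and the rules then do not involve $k$. Indeed, $w_0$ is the entry of offset $-N$ in the unidirectional case, and the global mean is an average over one period in the bidirectional case. Only the end vehicles act differently: they fill in the offsets beyond the end from their own tables. The messages have a dimension growing with $N$, whereas \cite{FS} fixes that dimension. Formally this makes no difference, since the arbitrary encoders of \cite{FS} can pack a real vector into one real number. We make no claim about channels of finite capacity. \fin

\subsection{Does the obstruction depend on sampling?}

It is conjectured in \cite{FS} that reasonable homogeneous continuous-time controllers fail as well. We prove this, without homogeneity, when ``reasonable'' is taken to mean uniformly Lipschitz. Consider $\dot x_k=v_k$ and $\dot v_k=u_k+d_k$, with scalar $u_k,d_k$, a fixed initial state, and
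\[
(u_k,\dot\xi_k)=f_k\big(t,\,(x_j-x_k,\,v_j-v_k,\,\xi_j)_{j\in W_k(1)}\big).
\]
The $\xi_k$ have any finite dimensions. Each $f_k$ is continuous, and is globally Lipschitz in the arguments other than $t$, with constant $K$ for the maximum norms. Signal norms are defined as before, with $L_p$ norms in time. Lemma 1 is replaced by a propagation estimate in the spirit of \cite{LR}.

\stmt{Proposition 8} \emph{Let $\kappa=\max(1,2K)$ and $N\geq128\kappa M$. For every such controller, all $p,q,r$ and every $\alpha>0$,}
\[
\sup_{\|d\|_{p,q}\leq\alpha}\frac{\|e\|_{p,r}}\alpha\geq\frac{N^\theta}{(64\kappa M)^2}.
\]

\prf Let $T=N/(8\kappa M)$. Consider a disturbance bounded by $\beta$ and supported on a set $B$ of vehicles. Let $\Delta_k(t)$ be the maximum norm of the deviation of $(x_k,v_k,\xi_k)$ from the undisturbed run. Then
\[
\Delta_k(t)\leq\beta t\,\mathbf{1}_{k\in B}+\kappa\int_0^t\max_{j\in W_k(1)}\Delta_j(s)\,ds .
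\]
Thus $y=\max_k2^{\operatorname{dist}(k,B)/M}\Delta_k$ satisfies $y(t)\leq\beta t+2\kappa\int_0^ty$. Gr\"onwall's inequality gives $y(t)\leq\beta t\exp(2\kappa t)$. Since $\exp(1/4)<\sqrt2$,
\begin{equation}\label{eq:cone}
\Delta_k(t)\leq\beta t\quad\text{if }t\leq T\text{ and }\operatorname{dist}(k,B)\geq N/2 .
\end{equation}

Take $B=\{0\}$ for a unidirectional chain and $B=\{0,\dots,\lfloor N/2\rfloor\}$ otherwise. Apply $d_k=\beta$ on $B$ during $[0,T]$, where $\beta T^{1/p}|B|^{1/q}=\alpha$. By \eqref{eq:cone}, $x_N$ deviates by at most $\beta t$ for $t\leq T$.

In the unidirectional case the leader measures nothing, so $x_0$ deviates by exactly $\beta t^2/2$. In the bidirectional case, subtract $(\beta t^2/2,\beta t)$ from every $(x_k,v_k)$. On $[0,T]$ this yields a run of the same closed loop, with disturbance $-\beta$ on the complement of $B$. Applying \eqref{eq:cone} to that run shows that the original $x_0$ deviates by at least $\beta t^2/2-\beta t$.

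In both cases $\sum_ke_k$ deviates by at least $\beta(t^2/2-2t)$. As $T\geq16$, this is at least $\beta T^2/16$ on $[T/2,T]$. The deviation thus has $L_p$ norm at least $\beta T^{2+1/p}/32$. As in Lemma 2, either the disturbed or the undisturbed run has $\|e\|_{p,r}\geq\beta T^{2+1/p}N^{1/r-1}/64$. Dividing by $\alpha$ gives the claim. \fin

\subsection{Does it depend on the double integrator, or on the chain?}

Let the subsystems now sit at the nodes of a finite connected graph $G$ of diameter $D\geq1$. Each obeys \eqref{eq:model} with the same arbitrary real square matrix $A$ and an unconstrained input vector $u_k$. The output $x_k$ is the first entry of $z_k$. Sensing and communication reach over graph distance $m\geq1$. Thus $W_k(\tau)$ in \eqref{eq:controller} is the ball of radius $m\tau$ around $k$, and we put $L_\tau=2m\tau+1$. Let $\Gamma_G^\infty$ be the optimal BIBO gain from the entries of the $d_k$ to the differences $x_k-x_l$ across edges.

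\stmt{Theorem 9} \emph{In this setting,
\begin{equation}\label{eq:graph}
\frac2D\sum_{\tau\geq0}h_\tau\Big\lfloor\frac D{L_\tau}\Big\rfloor\;\leq\;\Gamma_G^\infty\;\leq\;2\sum_{0\leq\tau<D/m}\frac{h_\tau}{L_\tau}.
\end{equation}
Fix $A$ and $m$, and take any sequence of graphs with $D\to\infty$.}

\emph{(a) For double integrators, $\Gamma_G^\infty$ has exact order $D$.}

\emph{(b) For single integrators, $\Gamma_G^\infty=\frac1m\ln D+O(1)$.}

\emph{(c) If $z_k$ is observable from $x_k$, then $\Gamma_G^\infty$ stays bounded if and only if $A$ has spectral radius less than $1$.}

\prf The proofs of Lemmas 1 and 4 hold unchanged, since the balls satisfy \eqref{eq:windows} and the form of $A$ was not used.

For the lower bound, choose a shortest path $k_0,\dots,k_D$ between two nodes at distance $D$. Repeat the proof of Lemma 3 along this path, with $N=D$ and $m_1=m_2=m$, giving node $j$ the height $s_\tau(\operatorname{dist}(k_0,j))$. Every $j\in W_{k_i}(\tau)$ has $|\operatorname{dist}(k_0,j)-i|\leq m\tau$, which is all that the proof requires.

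For the upper bound and $w$ given, let $E_i(k)$ be the maximum of $w$ on the ball of radius $i$ around $k$ if $i\geq0$. If $i<0$, let it be the minimum of $w$ on the ball of radius $|i|$. For adjacent nodes $k,l$, inclusion of balls gives $E_i(k)\leq E_{i+1}(l)$ for every integer $i$. For $m\tau<D$, use the nonlinear reference rule
\[
\varphi_{k,\tau}(w)=\frac1{L_\tau}\sum_{i=-m\tau}^{m\tau}E_i(k).
\]
Comparing the terms with their indices shifted by one, we get
\[
\varphi_{k,\tau}(w)-\varphi_{l,\tau}(w)\leq\frac{E_{m\tau}(k)-E_{-m\tau}(l)}{L_\tau}\leq\frac{2\|w\|_\infty}{L_\tau},
\]
and the same holds with $k$ and $l$ exchanged. For $m\tau\geq D$, let all nodes use the entry of $w$ at one fixed node. Disturbances bounded by $\alpha$ give $\|w^\tau(n)\|_\infty\leq h_\tau\alpha$, so Lemma 4 yields \eqref{eq:graph}.

As $\lfloor y\rfloor\geq y/2$ for $y\geq1$, the left side of \eqref{eq:graph} is at least $\sum_{L_\tau\leq D}h_\tau/L_\tau$. With $h_\tau=\tau+1$ this proves (a). For (b), use $h_\tau=1$ and $\lfloor y\rfloor\geq y-1$ on the at most $D$ terms with $L_\tau\leq D$.

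The same bounds show that $\Gamma_G^\infty$ stays bounded exactly when $\sum_\tau h_\tau/L_\tau<\infty$. This holds if the spectral radius is less than $1$. Otherwise $A$ has an eigenvector for an eigenvalue of modulus at least $1$, and by observability its first entry is nonzero. Then $h_\tau$ is bounded away from zero and the series diverges. \fin

In particular, linear drag does not restore BIBO string stability with constant spacing, because the position still contributes an eigenvalue $1$. Part (b) resembles the logarithmic bound on local clock skew in \cite{LLW}. That bound concerns a different model, with uncertain message delays and constraints on the clock rates.

\section{Concluding discussion}\label{sec:conclusion}

The discussion in \cite{FS} lists four features on which its impossibility proof relies. Their roles can now be stated more precisely.
\begin{itemize}
\item \emph{Homogeneity} is not needed. Allowing different controllers on different vehicles changes none of the optimal growth orders.
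\item \emph{Sampling} can be replaced, for the lower growth orders, by a uniform Lipschitz bound on continuous-time controllers.
\item \emph{Second-order dynamics} fix the rate, but are not needed for the BIBO obstruction. A single integrator already forces logarithmic growth.
\item \emph{Relative measurements} remain essential. A vehicle that knows its absolute state can reject its own disturbance, whatever the length of the chain.
\end{itemize}

The lower bounds persist when further constraints are placed on the controllers. The upper bounds belong to the ideal model: they use exact measurements, two independent unsaturated inputs, and growing memory and messages. We have not determined the optimal gain under saturation or a fixed bit rate.

Within the ideal model, the sharp constant is known here only for the BIBO gain, and the controller that attains it is heterogeneous. The best constant for homogeneous controllers remains open, as does the sharp constant for $p=q=r=2$.

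\end{document}
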